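\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\tvar}{tvar}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title[Variance preservation by nonlinear dimension reduction]{On variance preservation by nonlinear dimension reduction and the balance between PCA and random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

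\begin{abstract}
Maps that send $m$ data points from $\R^d$ to $\R^k$ without increasing any pairwise distance are studied with regard to the variance they retain. Principal component analysis (PCA) loses the sum $T_k$ of all covariance eigenvalues beyond the $k$-th. For every prescribed spectrum and $\log m\geq C\log^2 d$, we prove that the loss of the best such map, linear or not, is of order $T_k\min\{1,\sqrt{\log(m)/s}\}$ for the worst data set. Here $s\geq1$ counts how many of the last retained components fit into the variance $T_k$. If $s\geq48\log m$, this order is attained by $k-s$ principal components together with a random projection of the residual, and otherwise by PCA. We also show, with no restriction on $m$ and for $\epsilon$ below an absolute constant, that retaining a fraction $1-\epsilon$ of the variance requires in the worst case the same order of dimension as preserving every distance up to $1\pm\epsilon$.
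\end{abstract}

\maketitle

\section{Introduction}
Principal component analysis (PCA) and random projections are the two standard tools of linear dimension reduction. PCA is adapted to the data and retains more variance than any other orthogonal projector, but it may collapse distinct points. A random projection ignores the data and, after rescaling, nearly preserves every distance, cf.~\cite{DG}. They serve the respective objectives
\begin{itemize}
\item[O1)] to retain the total variance,
\item[O2)] to retain all pairwise distances up to a small relative error.
\end{itemize}
Breger et al.~\cite{Breger} showed that O1) and O2) compete within the set of orthogonal projectors, and they selected balancing projectors by a numerical search. Their work leads to the question of what the right balance between PCA and random projections is, and whether some other, possibly nonlinear, method does better than any combination of the two.

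Variance can be inflated by scaling, so the question needs a normalization. We keep the property of projectors that makes O1) meaningful: no distance between data points may increase. We call an arbitrary map with this property a contraction of the data set. Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of the covariance matrix of $m$ points. Let $T_k=\sum_{j>k}\lambda_j$, and let $s\leq k$ be maximal with $\lambda_{k-s+1}+\dots+\lambda_k\leq T_k$, where $s=1$ if $\lambda_k>T_k$. Our main result, Theorem \ref{main}, states that the variance lost by the best contraction into $\R^k$, for the worst data set with this spectrum, equals
\begin{equation}\label{law}
T_k\cdot\min\Big\{1,\sqrt{\tfrac{\log m}{s}}\Big\}
\end{equation}
up to absolute constants. The upper bound holds for all $m$. The lower bound holds for every spectrum and all nonlinear contractions if $\log m\geq C\log^2d$, and for linear contractions already if $m\geq d^C$. When $s$ is large compared to $\log m$, an optimal choice is to keep $k-s$ principal components and to spend $s$ coordinates on a random projection. This map also satisfies O2).

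\smallskip
The map itself is known. B{\l}asiok and Tsourakakis \cite{BT} padded principal components with a random projection of the residual in order to obtain O2), and they used an even split in their experiments. Rescaled random projections were applied to variance maximization under Lipschitz constraints in \cite{FLST}. Our contribution is the lower bound, which shows that the split at $s$ cannot be improved by more than a constant factor by any contraction. We are not aware of an earlier lower bound of this kind that follows the spectrum.

The known lower bounds for nonlinear maps concern the worst case over all spectra. Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} proved that O2) with error $\epsilon$ requires a dimension of order
\begin{equation}\label{JLdim}
\min\{d,\;m-1,\;\epsilon^{-2}\log(2+\epsilon^2m)\},
\end{equation}
and Jain \cite{Jain} proved that this dimension suffices. These lower bounds assume two-sided control of every distance. If errors in both directions are measured on average, the required dimension drops to the order $\epsilon^{-2}$, see \cite{BFL}. Objective O1) for contractions lies in between. It is the quadratic version of the average distortion of \cite{Rab}, and the case $k=1$ is studied in \cite{SJ}. Our second result, Corollary \ref{price}, shows that O1) alone already requires the dimension \eqref{JLdim}, for all $m,d$ and all $\epsilon$ below an absolute constant. This strengthens the lower bounds of \cite{LN,AK}.

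\smallskip
The paper is organized as follows. Section \ref{sec:2} introduces the setting and states the results. Section \ref{sec:3} prepares the lower bound by constructing a design on which every contraction with small loss is almost linear. Section \ref{sec:4} evaluates \eqref{law} for standard spectra. The two theorems are proved in Appendices \ref{app:A} and \ref{app:B}.

\section{Dimension reduction with contractions}\label{sec:2}
A data set is a finite family $x=\{x_i\}_{i=1}^m\subset\R^d$, in which repetitions are allowed. With $\bar x$ its mean, we put\footnote{The normalization $\frac1{m-1}$ of \cite{Breger} changes all variances by a common factor. Logarithms are natural unless a base is given, and $\asymp$ denotes equality up to positive constant factors.}
\begin{equation*}
\Cov(x):=\frac1m\sum_{i=1}^m(x_i-\bar x)(x_i-\bar x)^\top .
\end{equation*}
The eigenvalues $\lambda=(\lambda_1\geq\dots\geq\lambda_d)$ of this matrix form the \emph{spectrum} of $x$, and $T_r:=\sum_{j>r}\lambda_j$.

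\subsection{Objective O1)}
The total variance is
\begin{equation}\label{tvar}
\tvar(x):=\trace\Cov(x)=\frac1{2m^2}\sum_{i,j=1}^m\|x_i-x_j\|^2 .
\end{equation}

\begin{definition}
A map $f$ from the points of $x$ to $\R^k$ is a \emph{contraction of $x$} if $\|f(x_i)-f(x_j)\|\leq\|x_i-x_j\|$ for all $i,j$. Its \emph{loss} is $\tvar(x)-\tvar(fx)$, where $fx=\{f(x_i)\}_{i=1}^m$. The smallest loss of a contraction of $x$ into $\R^k$ is denoted by $\Delta_k(x)$.
\end{definition}

The loss is nonnegative by \eqref{tvar}, and PCA gives $\Delta_k(x)\leq T_k$. By Kirszbraun's theorem, the contractions of $x$ are exactly the restrictions of $1$-Lipschitz maps $\R^d\to\R^k$. A \emph{linear} contraction of $x$ is one that is given by a matrix. The operator norm of this matrix may exceed $1$.

\subsection{Objective O2)}
We use the Johnson-Lindenstrauss lemma in the following form.

\begin{lemma}[cf.~\cite{DG}]\label{JL}
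Let $m\geq2$ and $48\log m\leq n\leq d$. For any $x_1,\dots,x_m\in\R^d$ there is $B\in\R^{n\times d}$ such that, for all $i,j$,
\begin{equation*}
\Big(1-7\sqrt{\tfrac{\log m}{n}}\Big)\|x_i-x_j\|^2\leq\|Bx_i-Bx_j\|^2\leq\|x_i-x_j\|^2 .
\end{equation*}
\end{lemma}

Indeed, $\epsilon=\sqrt{12\log(m)/n}\leq\frac12$ satisfies $n\geq4\log(m)/(\epsilon^2/2-\epsilon^3/3)$. By \cite{DG}, a rescaled random projection then preserves all squared distances up to $1\pm\epsilon$ with positive probability, and we divide it by $\sqrt{1+\epsilon}$.

\subsection{Balancing the objectives}
The number of coordinates to be given to the random projection is read off from the spectrum.

\begin{definition}\label{defs}
The \emph{balancing dimension} $s=s_k(\lambda)$ is the largest $n\in\{1,\dots,k\}$ with
\begin{equation*}
\lambda_{k-n+1}+\dots+\lambda_k\leq T_k .
\end{equation*}
If there is no such $n$, we set $s=1$.
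\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $1\leq k<d$ and $m\geq2$, let $\lambda_1\geq\dots\geq\lambda_d\geq0$ satisfy $T_k>0$, and put $s=s_k(\lambda)$ and
\begin{equation*}
\eta:=\min\Big\{1,\sqrt{\tfrac{\log m}{s}}\Big\}.
\end{equation*}
\begin{itemize}
\item[(i)] Every data set $x\subset\R^d$ with at most $m$ points and spectrum $\lambda$ has a linear contraction $f$ into $\R^k$ with loss at most $14\,\eta\,T_k$. If $s\geq48\log m$, then the same $f$ satisfies
\begin{equation*}
\|f(x_i)-f(x_j)\|^2\geq(1-7\eta)\|x_i-x_j\|^2\quad\text{for all }i,j.
\end{equation*}
\item[(ii)] If $\log m\geq C\log^2d$, then there is a data set $x\subset\R^d$ with at most $m$ points and spectrum $\lambda$ such that
\begin{equation*}
\Delta_k(x)\geq10^{-6}\,\eta\,T_k .
\end{equation*}
\item[(iii)] If $m\geq d^C$, then there is a data set with at most $m$ points and spectrum $\lambda$ on which every linear contraction into $\R^k$ loses at least $10^{-6}\,\eta\,T_k$.
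\end{itemize}
\end{theorem}

In the range of (ii) there are thus two regimes for the worst data set with a given spectrum. If $s$ is at most of order $\log m$, then no contraction improves on the loss of PCA by more than a constant factor. If $s$ is much larger than $\log m$, then PCA is far from optimal even for O1), and a map that is optimal up to a constant satisfies O2) as well. We have not tried to optimize the constants.

\begin{remark}\label{simplex}
Some lower bound on $m$ is needed in (ii). A data set of $d+1$ points with $\lambda_1=\dots=\lambda_d$ is a regular simplex. If $k+1$ divides $d+1$, we can distribute its points evenly among the vertices of a regular simplex in $\R^k$ with the same edge length. This loses less than the fraction $\frac1{k+1}$ of the variance, whereas $\eta T_k$ is at least the fraction $\frac1{2\sqrt k}$. We do not know whether (ii) holds for every spectrum under the hypothesis of (iii).
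\end{remark}

\subsection{The dimension required by O1) alone}
If the spectrum is not prescribed, a number of points proportional to $k$ suffices for a lower bound. Moreover, a contraction then has to shorten almost all distances.

\begin{theorem}\label{small}
There is an absolute constant $C_0$, and for each $\gamma\in(0,1)$ there are $c_\gamma>0$ and an integer $K=K_\gamma\geq2$, such that the following holds. Let $k\geq1$, $d=Kk$ and $m\geq Kd$. Then there are distinct unit vectors $x_1,\dots,x_m\in\R^d$ with $\Cov(x)\preceq\frac{C_0}dI_d$ for which every contraction $f$ into $\R^k$ satisfies
\begin{equation}\label{shrink}
\|f(x_i)-f(x_j)\|^2\leq\|x_i-x_j\|^2-c_\gamma\min\Big\{1,\sqrt{\tfrac{\log(m/k)}{k}}\Big\}
\end{equation}
for all but at most $\gamma m^2$ of the ordered pairs $i\neq j$.
\end{theorem}

For $\gamma=\frac12$, at least $m^2/4$ pairs satisfy \eqref{shrink}. By \eqref{tvar}, there is an absolute constant $c>0$ such that this data set has
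\begin{equation}\label{flat}
\Delta_k(x)\geq c\min\Big\{1,\sqrt{\tfrac{\log(m/k)}{k}}\Big\}\quad\text{and}\quad\tvar(x)\leq1 .
\end{equation}

\begin{corollary}\label{price}
There is an absolute constant $\epsilon_0>0$ such that, for $m,d\geq2$ and $0<\epsilon\leq\epsilon_0$, the smallest $k$ with $\Delta_k(x)\leq\epsilon\tvar(x)$ for all data sets of $m$ points in $\R^d$ satisfies
\begin{equation*}
k\asymp\min\{d,\;m-1,\;\epsilon^{-2}\log(2+\epsilon^2m)\}.
\end{equation*}
\end{corollary}

\begin{proof}
By \cite[Theorem 1.1]{Jain}, any $m$ points in $\R^d$ admit a linear map of distortion at most $1+\epsilon/2$ into a space whose dimension is at most a constant times \eqref{JLdim}. Rescaled to a contraction, it retains the fraction $(1+\epsilon/2)^{-2}\geq1-\epsilon$ of the variance.

For the lower bound let $K=K_{1/2}$ and $\epsilon_0<\min\{c,\frac12\}$. There is nothing to prove if $k>d/K$ or $k>m/K^2$. Otherwise \eqref{flat} yields $t:=\epsilon^2k\geq c^2\log(m/k)\geq c^2$. Hence
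\begin{equation*}
\log(2+\epsilon^2m)\leq\log(2+t)+\log(m/k)\leq(1+2c^{-2})\,t.\qedhere
\end{equation*}
\end{proof}

\section{Preparations for the lower bound}\label{sec:3}
The data set in Theorem \ref{main}(ii) must force good contractions to be almost linear, since otherwise points can be merged as in Remark \ref{simplex}. It must also contain enough directions to expose the rank of a linear map. To obtain the factor $\sqrt{\log m}$, the numbers of bits spent on these two tasks should add rather than multiply.

\subsection{Completing the spectrum}
It suffices to find a hard data set whose covariance is dominated by the prescribed one.

\begin{lemma}\label{sum}
Let $y\subset\R^d$ have $m'$ points and $\Cov(y)\preceq\diag(\lambda)$. Then there is a data set $x$ with $(d+1)m'$ points and spectrum $\lambda$ such that $\Delta_k(x)\geq\Delta_k(y)$. The same holds for the smallest loss of a linear contraction.
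\end{lemma}

\begin{proof}
A suitable linear image $z$ of a regular simplex has $d+1$ points and covariance $\diag(\lambda)-\Cov(y)$. Then $x=\{y_i+z_j\}_{i,j}$ has covariance $\diag(\lambda)$. Let $f$ be a contraction of $x$. The Efron-Stein inequality \cite[Theorem 3.1]{BLM}, applied to each coordinate of $f$, gives
\begin{equation*}
\tvar(fx)\leq\frac1{d+1}\sum_j\tvar\big(f(y+z_j)\big)+\frac1{m'}\sum_i\tvar\big(f(y_i+z)\big).
\end{equation*}
The first term is at most $\tvar(y)-\Delta_k(y)$ and the second is at most $\tvar(z)$. If $f$ is linear, then $f(\cdot+z_j)$ is a linear contraction of $y$ plus a constant, which proves the last claim.
\end{proof}

\subsection{A rigid design}\label{design}
Let $N=2^n$ and $q=2^{n'}$ with $n\geq1$ and $n'\geq0$. We index the entries of $N\times q$ matrices by $u=(i,j)\in U:=\FF_2^n\times\FF_2^{n'}$. Let $\ZZ$ be the set of all sign matrices
\begin{equation*}
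Z_{ij}=(-1)^{Q(i,j)+h(j)},
\end{equation*}
where $Q:U\to\FF_2$ is a polynomial of degree at most $2$ and $h:\FF_2^{n'}\to\FF_2$ is an arbitrary function. It is a group under the entrywise product $\circ$, and
\begin{equation}\label{size}
|\ZZ|\leq2^{\,q+(n+n'+1)^2}.
\end{equation}
The quadratic part is a Reed-Muller code. Its use as a small substitute for the cube is borrowed from the short code of \cite{BGH}. The functions $h$ make $\ZZ$ invariant under sign changes of single columns.

We need the following standard observation.
\begin{equation}\label{seven}
\parbox{0.85\textwidth}{If $S\subset\FF_2^t$ and $1\leq|S|\leq7$, then some polynomial of degree at most $2$ equals $1$ at exactly one point of $S$.}
\end{equation}
Indeed, a set with at least two points is split by an affine function, and we pass to the smaller part. After at most two steps one point is left, and we multiply the corresponding affine indicator functions. By \eqref{seven}, any seven entries of a uniformly distributed $Z\in\ZZ$ are independent uniform signs. In particular,
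\begin{equation*}
w(Z):=q^{-1/2}Z\,(1,\dots,1)^\top\in\R^N
\end{equation*}
has mean $0$ and covariance $I_N$.

We split the row index set $\FF_2^n$ into two halves according to the first bit. Matrices with $N$ columns are split accordingly, as in $A=(A_1,A_2)$.

\begin{lemma}\label{rigid}
Let $H\in\R^{d\times N}$ and $y=\{Hw(Z)\}_{Z\in\ZZ}$. Let $f$ be a contraction of $y$ into $\R^k$ with mean $0$ and loss $\delta$. Then there are $A\in\R^{k\times N}$ and $g:\ZZ\to\R^k$ with
\begin{equation}\label{decomp}
f(Hw(Z))=Aw(Z)+g(Z),\qquad\EE\|g(Z)\|^2\leq4\delta,
\end{equation}
and
\begin{equation}\label{tailmass}
\|A_2\|_\F^2\geq\|H_2\|_\F^2-5\delta .
\end{equation}
\end{lemma}

\begin{proof}
Every character of $\ZZ$ has the form $\chi_S(Z)=\prod_{u\in S}Z_u$ with $S\subset U$. Write $\hat u=(1,u)$, the first coordinate having index $0$. Define the matrix $W(S):=\sum_{u\in S}\hat u\hat u^\top$ over $\FF_2$, and let $J(S)$ be the set of columns that contain an odd number of points of $S$. The products of two coordinates of $\hat u$ and the indicator functions of the columns span the space of exponents $Q+h$. Therefore $\chi_S$ and the pair $(W(S),J(S))$ determine each other. Furthermore,
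\begin{equation}\label{eight}
W(S)=0\quad\Longrightarrow\quad J(S)=\emptyset\ \text{ or }\ |J(S)|\geq8 .
\end{equation}
This follows from \eqref{seven}, because $W(S)=0$ implies that every polynomial of degree at most $2$ in $j$ sums to zero over $J(S)$.

Let $\Theta\in\ZZ$ have the entries $(-1)^{\langle a,\hat u\rangle\langle b,\hat u\rangle}$, where $a,b$ are uniform binary vectors, independent of each other and of $Z$. Then
\begin{equation*}
\EE\chi_S(\Theta)=\EE(-1)^{a^\top W(S)b}=2^{-\rank W(S)}.
\end{equation*}
Let $Z^{(j)}$ be $Z$ with the sign of column $j$ reversed. For a vector-valued function $\Phi=\sum_\chi\hat\Phi(\chi)\chi$ on $\ZZ$, Parseval's identity gives
\begin{align*}
\mathcal E(\Phi)&:=5\,\EE\|\Phi(Z)-\Phi(Z\circ\Theta)\|^2+\frac14\sum_j\EE\|\Phi(Z)-\Phi(Z^{(j)})\|^2\\
&\phantom{:}=\sum_\chi\omega(\chi)\|\hat\Phi(\chi)\|^2,
\end{align*}
where $\omega(\chi_S)=10(1-2^{-\rank W(S)})+|J(S)|$.

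The entries $Z_u$ have $\omega=6$. We claim that all other nontrivial characters have $\omega\geq\frac{15}2$. This is clear if $\rank W(S)\geq2$, and it follows from \eqref{eight} if $W(S)=0$. If the rank is $1$, then $W(S)=vv^\top$ by symmetry. Row $0$ of $W(S)$ equals its diagonal, so $v_0v_t=v_t$ for all $t$, and hence $v=\hat u$ for some $u\in U$. Now apply \eqref{eight} to the symmetric difference of $S$ and $\{u\}$. Either $\chi_S=Z_u$, or $|J(S)|\geq7$ and $\omega\geq12$. The claim is proved.

Let $\Phi(Z)=f(Hw(Z))$. Translations of the column index permute $\ZZ$ and do not change $w(Z)$. Thus $\EE[\Phi(Z)Z_{ij}]$ does not depend on $j$, and the part of the expansion of $\Phi$ that belongs to the entries has the form $Aw(Z)$. Call the remainder $g$. The definition of $\delta$ and the contraction property yield
\begin{align*}
\|A\|_\F^2+\EE\|g\|^2&=\|H\|_\F^2-\delta,\\
6\|A\|_\F^2+\tfrac{15}2\EE\|g\|^2&\leq\mathcal E(\Phi)\leq\mathcal E(Hw)=6\|H\|_\F^2 .
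\end{align*}
Therefore $\EE\|g\|^2\leq4\delta$ and $\|A\|_\F^2\geq\|H\|_\F^2-5\delta$.

Finally, the matrix $\Theta_0$ that is $-1$ on the first half of the rows and $1$ on the second half belongs to $\ZZ$. Parseval's identity and the contraction property give
\begin{equation*}
4\|A_1\|_\F^2\leq\EE\|\Phi(Z)-\Phi(Z\circ\Theta_0)\|^2\leq4\|H_1\|_\F^2,
\end{equation*}
and \eqref{tailmass} follows.
\end{proof}

\subsection{Random compressions and correlated signs}
Let $\sigma_1(B)\geq\sigma_2(B)\geq\dots$ be the singular values of a matrix $B$, continued by zeros. We write $\|B\|=\sigma_1(B)$ and $\|B\|_*=\sum_j\sigma_j(B)$. The inequalities of Weyl, Ky Fan, von Neumann and Schur used below can be found in \cite{HJ}. For an integer $q\geq1$ put
\begin{equation*}
\|B\|_{[q]}:=\max\Big\{\sum_jr_j\sigma_j(B):0\leq r_j\leq1,\ \sum_jr_j^2\leq q\Big\}.
\end{equation*}
Clearly $\|B\|_{[q]}=\|B\|_*$ if $\rank B\leq q$, and $\|B\|_{[q]}\geq\sqrt{q/s}\,\|B\|_{[s]}$ if $q\leq s$. Von Neumann's trace inequality gives
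\begin{equation}\label{vN}
|\trace(RB)|\leq\|B\|_{[q]}\quad\text{whenever }0\preceq R\preceq I\text{ and }\trace R\leq q .
\end{equation}
The next lemma uses the classical fourth moment method for Khintchine inequalities. See \cite[Lemma 8]{CP} for a related matrix version.

\begin{lemma}\label{nuclear}
Let $Z,Z'$ be independent random $N\times q$ matrices, each having $4$-wise independent uniform signs as entries. Then every $D\in\R^{N\times N}$ satisfies
\begin{equation*}
\EE\big\|\tfrac1qZ^\top DZ'\big\|_*\geq\tfrac14\|D\|_{[q]} .
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to show, for every matrix $B$ with $N$ columns, that
\begin{equation}\label{oneside}
\EE\|q^{-1/2}BZ\|_*\geq\tfrac12\|B\|_{[q]} .
\end{equation}
We then apply \eqref{oneside} to $D$ and $Z'$, and afterwards to $Z$ and the matrix $(q^{-1/2}DZ')^\top$, whose rank is at most $q$.

Let $r_i$ be optimal weights for $\|B\|_{[q]}$ and let $v_i$ be the right singular vectors of $B$. We keep only the indices with $r_i\sigma_i(B)>0$. Let $Y$ have the rows $q^{-1/2}r_iv_i^\top Z$, and put $G=YY^\top$ and $S=\diag(\sigma_i(B)/r_i)$. Then
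\begin{equation*}
\|q^{-1/2}BZ\|_*\geq\|SY\|_*=\|SG^{1/2}\|_*\geq\trace(SG^{1/2}).
\end{equation*}
We have $G_{il}=\frac{r_ir_l}q\sum_j\langle v_i,z_j\rangle\langle v_l,z_j\rangle$, where the $z_j$ are the columns of $Z$. The first two moments of $G_{il}$ are the same as for independent signs. Since $\EE\langle v,z_j\rangle^4\leq3$ for unit vectors $v$, the matrix $G$ has mean $\diag(r_i^2)$ and the variance of $G_{il}$ is at most $3r_i^2r_l^2/q$. Hence $\EE(G^2)_{ii}\leq r_i^4+3r_i^2\leq4r_i^2$. For $t\geq0$,
\begin{equation*}
\sqrt t-\tfrac34t+\tfrac1{16}t^2=\tfrac1{16}\sqrt t\,(\sqrt t-2)^2(\sqrt t+4)\geq0 .
\end{equation*}
Applying this to $G$ gives $\EE(G^{1/2})_{ii}\geq\frac12r_i^2$, which proves \eqref{oneside}.
\end{proof}

The last tool is Krivine's rounding scheme \cite{Kr}.

\begin{lemma}\label{signs}
For every orthogonal $O\in\R^{q\times q}$ there are random vectors $\xi,\xi'$, each uniformly distributed on $\{\pm1\}^q$, with $\EE\,\xi\xi'^\top=\frac12O$.
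\end{lemma}

\begin{proof}
Let $\Gamma_{jl}=\sin(\frac\pi4O_{jl})$. Schur's inequality $\|B\circ B'\|\leq\|B\|\|B'\|$ and the sine series give $\|\Gamma\|\leq\sinh\frac\pi4<1$. So there are two jointly Gaussian standard vectors in $\R^q$ with cross-covariance $\Gamma$. Their sign vectors satisfy $\EE\xi_j\xi'_l=\frac2\pi\arcsin\Gamma_{jl}=\frac12O_{jl}$.
\end{proof}

\section{Application to standard spectra}\label{sec:4}
Table \ref{tab} evaluates Theorem \ref{main} for four models. The entries follow directly from Definition \ref{defs}.

\begin{table}[h]
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Spectrum & $s$ & PCA & Best contraction\\
\hline
$\lambda_j=1$,\ \ $k\leq d/2$ & $k$ & $d$ & $d\min\{1,\sqrt{\log(m)/k}\}$\\
$\lambda_1=\lambda_k=1$,\ \ $1\leq T_k\leq k$ & $T_k$ & $T_k$ & $\min\{T_k,\sqrt{T_k\log m}\}$\\
$\lambda_j=j^{-\alpha}$,\ \ $\alpha>1$,\ \ $k\leq d/2$ & $k$ & $k^{1-\alpha}$ & $k^{1-\alpha}\min\{1,\sqrt{\log(m)/k}\}$\\
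$\lambda_j=e^{-j/h}$,\ \ $1\leq h\leq k\leq d/2$ & $h$ & $h\lambda_k$ & $\lambda_k\min\{h,\sqrt{h\log m}\}$
\end{tabular}
\vspace{1ex}
\caption{Orders of the balancing dimension, of the loss of PCA, and of the worst-case loss of the best contraction, for $\log m\geq C\log^2d$. The constants in the third row depend on $\alpha$.}\label{tab}
\end{table}

For power laws, a fixed proportion of the coordinates goes to the random projection once $k$ is large compared to $\log m$. For exponential decay, the balancing dimension does not grow with $k$, and PCA is optimal up to a constant as long as $h\leq\log m$. The second row describes $k$ spikes with noise. It includes isotropic data with $k\geq d/2$, where the loss is of order $\min\{d-k,\sqrt{(d-k)\log m}\}$.

\begin{remark}
For power laws, polynomially many points suffice. Let $K=K_{1/2}$, $d\geq Kk$ and $m\geq16d^4$. Take the data set of Theorem \ref{small} with $m'=\lfloor m/(d+1)\rfloor$ points, which is possible because $m'/k\geq\sqrt m\geq K^2$. Scale it by $\sqrt{Kk\lambda_{Kk}/C_0}$ and place it in the first $Kk$ coordinates. By \eqref{flat} and Lemma \ref{sum}, every spectrum $\lambda$ is realized by at most $m$ points with
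\begin{equation*}
\Delta_k(x)\geq c'\,k\lambda_{Kk}\min\Big\{1,\sqrt{\tfrac{\log m}{k}}\Big\},
\end{equation*}
where $c'>0$ is absolute. This matches the first and third rows of Table \ref{tab}.
\end{remark}

\appendix

\section{Proof of Theorem \ref{main}}\label{app:A}
We write $T=T_k$.

\subsection{Proof of part (i)}
If $s<48\log m$, then $7\eta\geq1$ and PCA suffices. Otherwise $s>1$, so that $T_{k-s}\leq2T$. In an eigenbasis of $\Cov(x)$ write $x_i=(x_i',x_i'')$, where $x_i'$ consists of the first $k-s$ coordinates. Take $B$ from Lemma \ref{JL} for the points $x_i''$ and $n=s$, and put $f(x_i)=(x_i',Bx_i'')$. This is a contraction with the stated lower bound on distances. By \eqref{tvar}, its loss is at most $7\eta\,T_{k-s}\leq14\eta\,T$.

\subsection{The truncated spectrum}
Put $\nu=T/s$ and $\tilde\lambda_j=\min\{\lambda_j,\nu\}$. Then
\begin{equation}\label{trunc}
\tilde\lambda_j=\lambda_j\quad\text{for }j>k,\qquad\tilde\lambda_j\geq\nu/2\quad\text{for }j\leq k-s .
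\end{equation}
The first statement holds because $s\lambda_{k+1}\leq T$. For the second, $n=s+1$ violates the inequality in Definition \ref{defs} if $s<k$, so that $(s+1)\lambda_{k-s}>T$.

Let $n=\lceil\log_2d\rceil+1$ and $N=2^n$. Choose an injection $\iota:\{1,\dots,d\}\to\FF_2^n$ that maps $1,\dots,k$ into the first half and $k+1,\dots,d$ into the second half. Define
\begin{equation*}
H:=\sum_{j=1}^d\tilde\lambda_j^{1/2}e_je_{\iota(j)}^\top\in\R^{d\times N},\qquad
\Lambda:=H^\top H=\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix}.
\end{equation*}
Apart from zeros, $\Lambda_1$ has the eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_k$, and $\Lambda_2$ has the eigenvalues $\lambda_{k+1},\dots,\lambda_d$. In particular $\|\Lambda\|\leq\nu$ and $\|H_2\|_\F^2=T$. The next lemma shows that a matrix with $k$ rows cannot both carry the tail variance and reproduce $\Lambda$.

\begin{lemma}\label{defect}
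If $A\in\R^{k\times N}$ satisfies $\|A_2\|_\F^2\geq T/2$, then $D:=\Lambda-A^\top A$ satisfies $\|D\|_{[s]}\geq T/16$.
\end{lemma}

\begin{proof}
Suppose that $\|D\|_{[s]}<T/16$. Constant weights show that
\begin{equation}\label{smallD}
\sum_{j\leq2s}\sigma_j(D)\leq\sqrt2\,\|D\|_{[s]}<\frac T8,\qquad\sigma_s(D)<\frac\nu{16}.
\end{equation}
The matrices $\Lambda_1-A_1^\top A_1$, $\Lambda_2-A_2^\top A_2$ and $-A_1^\top A_2$ are blocks of $D$, so their singular values are bounded by those of $D$. We use the three blocks in turn.

Put $b_j=\sigma_j(A_2)$. Since $\rank(A^\top A)\leq k$, Weyl's inequality gives $\lambda_{k+j}=\sigma_{k+j}(\Lambda)\leq\sigma_j(D)$. Ky Fan's inequality and \eqref{smallD} now yield
\begin{equation*}
\sum_{j\leq2s}b_j^2\leq\sum_{j\leq2s}\lambda_{k+j}+\sum_{j\leq2s}\sigma_j(D)<\frac T4 .
\end{equation*}
Consequently,
\begin{equation}\label{spread}
\beta^2:=\sum_{j>2s}b_j^2\geq\frac T4,\qquad b_j^2\leq\frac T{8s}\quad\text{for }j>2s .
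\end{equation}
In particular $k>2s$.

By \eqref{trunc} and Weyl's inequality,
\begin{equation*}
\nu/2\leq\sigma_{k-s}(\Lambda_1)\leq\sigma_{k-2s}(A_1)^2+\sigma_{s+1}(D).
\end{equation*}
With \eqref{smallD} we obtain $A_1A_1^\top\succeq\frac\nu4\,p$ for an orthogonal projector $p$ on $\R^k$ of rank $k-2s$. Since $A_2-pA_2$ has rank at most $2s$,
\begin{equation*}
\sigma_j(D)\geq\sigma_j(A_1^\top A_2)\geq\tfrac{\sqrt\nu}2\,\sigma_j(pA_2)\geq\tfrac{\sqrt\nu}2\,b_{j+2s}.
\end{equation*}
The weights $r_j=\sqrt s\,b_{j+2s}/\beta$ are admissible by \eqref{spread}. They give $\|D\|_{[s]}\geq\frac12\sqrt{\nu s}\,\beta\geq T/4$, a contradiction.
\end{proof}

\subsection{Proof of part (ii)}\label{proofii}
We may assume $m\geq4$. Let $q$ be the largest power of two with $q\leq\min\{s,\frac12\log_2m\}$, so that $\sqrt{q/s}\geq\eta/2$. Let $\ZZ$ be the design of Section \ref{design} and $y=\{Hw(Z)\}_{Z\in\ZZ}$. Then $\Cov(y)=\diag(\tilde\lambda)\preceq\diag(\lambda)$. Since $q<d$, the bound \eqref{size} gives
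\begin{equation*}
(d+1)|\ZZ|\leq(d+1)\,2^{(2\log_2d+3)^2}\sqrt m\leq m
\end{equation*}
if $C$ is large enough. By Lemma \ref{sum}, it remains to prove that every contraction $f$ of $y$ into $\R^k$ has loss
\begin{equation}\label{goal}
\delta\geq\frac{T}{320000}\sqrt{\frac qs}.
\end{equation}

We may assume that $f$ has mean $0$ and that $\delta\leq T/10$. Take $A$ and $g$ from Lemma \ref{rigid}, and put $D=\Lambda-A^\top A$ and $\kappa=\|D\|_{[q]}$. By \eqref{tailmass}, Lemma \ref{defect} applies, so
\begin{equation}\label{kappa}
\kappa\geq\frac T{16}\sqrt{\frac qs}\geq\frac{q\nu}{16}.
\end{equation}

We test the contraction property on a random pair of data points that is adapted to $D$. Let $Z,Z'$ be independent and uniform in $\ZZ$, and let $M=\frac1qZ^\top DZ'$. Choose an orthogonal matrix $O=O(Z,Z')$ with $\trace(O^\top M)=\|M\|_*$. Given $Z$ and $Z'$, draw $\xi,\xi'$ as in Lemma \ref{signs}. Set
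\begin{equation*}
X=Z\diag(\xi),\qquad X'=Z'\diag(\xi'),\qquad w=w(X),\qquad w'=w(X').
\end{equation*}
The conditional law of $\xi$ is always uniform, so $Z$, $Z'$ and $\xi$ are mutually independent. Hence $X$ is uniform in $\ZZ$ and independent of $Z'$. Likewise, $X'$ is uniform in $\ZZ$ and independent of $Z$. We have $w=q^{-1/2}Z\xi$ and $w'=q^{-1/2}Z'\xi'$, so Lemma \ref{nuclear} gives
\begin{equation}\label{gain}
\EE\,w^\top Dw'=\EE\,\xi^\top M\xi'=\tfrac12\EE\|M\|_*\geq\kappa/8 .
\end{equation}

Now expand both sides of $\EE\|f(Hw)-f(Hw')\|^2\leq\EE\|Hw-Hw'\|^2$. Since both marginals are uniform, this gives
\begin{equation*}
\EE\,w^\top\Lambda w'-\EE\langle f(Hw),f(Hw')\rangle\leq\delta .
\end{equation*}
We insert \eqref{decomp} and use $\EE\langle g(X),g(X')\rangle\leq4\delta$ to obtain
\begin{equation}\label{test}
\EE\,w^\top Dw'\leq5\delta+\EE\langle g(X),Aw'\rangle+\EE\langle Aw,g(X')\rangle .
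\end{equation}

To bound the mixed terms, let $\bar w=\EE[w'\,|\,X]$. For every unit vector $v$ we have $\langle v,w'\rangle\leq\|Z'^\top v\|$. Since $Z'$ is independent of $X$,
\begin{equation*}
\langle v,\bar w\rangle\leq\EE\|Z'^\top v\|\leq\sqrt q .
\end{equation*}
Thus $\|\bar w\|^2\leq q$, and $R:=\EE\,\bar w\bar w^\top$ has trace at most $q$. Jensen's inequality gives $0\preceq R\preceq\EE\,w'w'^\top=I_N$. By \eqref{vN} and \eqref{kappa},
\begin{equation*}
\EE\|A\bar w\|^2=\trace(R\Lambda)-\trace(RD)\leq q\nu+\kappa\leq17\kappa .
\end{equation*}
Therefore
\begin{equation*}
\EE\langle g(X),Aw'\rangle=\EE\langle g(X),A\bar w\rangle\leq2\sqrt{17\,\delta\kappa},
\end{equation*}
and the other mixed term is bounded in the same way. From \eqref{gain} and \eqref{test} we get
\begin{equation*}
\kappa/8\leq5\delta+4\sqrt{17\,\delta\kappa}.
\end{equation*}
This fails if $\delta\leq\kappa/20000$. Hence $\delta>\kappa/20000$, and \eqref{kappa} yields \eqref{goal}.

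\subsection{Proof of part (iii)}
For a linear contraction, \eqref{decomp} holds with $g=0$. The proofs of \eqref{tailmass} and \eqref{goal} then use only that $\ZZ$ is a group of sign matrices with $4$-wise independent uniform entries, which contains $\Theta_0$ and the sign changes of single columns.

A smaller group with these properties comes from the standard construction in \cite{ABI}. Identify $U$ linearly with the field of $Nq$ elements, let $\operatorname{Tr}$ be its trace onto $\FF_2$, and take the matrices
\begin{equation*}
Z_u=(-1)^{\operatorname{Tr}(au+bu^3)+h(j)},\qquad u=(i,j),
\end{equation*}
with $a,b\in U$ and $h$ arbitrary. All affine exponents occur, so the group contains $\Theta_0$. If $\chi_S$ is trivial on it, then $|S|$ is even and $\sum_{u\in S}u=\sum_{u\in S}u^3=0$. This is impossible for $|S|=2$. It is also impossible for $|S|=4$, because four distinct elements with sum zero satisfy
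\begin{equation*}
u_1^3+u_2^3+u_3^3+u_4^3=(u_1+u_2)(u_1+u_3)(u_2+u_3)\neq0 .
\end{equation*}
So the entries are $4$-wise independent. The group has at most $(Nq)^22^q\leq16d^4\sqrt m$ elements, and Lemma \ref{sum} completes the proof for $m\geq d^C$.

\section{Proof of Theorem \ref{small}}\label{app:B}
We use a counting argument in the spirit of \cite{LN,AK}. The randomized rounding is taken from \cite{AK}, see also \cite{BFL}. The additional step is Lemma \ref{unlikely}, which shows that one-sided information on a constant fraction of the inner products confines a point to an exponentially small set.

\subsection{A random data set}
Put
\begin{equation*}
L=\min\{\log(m/d),\,d/2000\},\qquad\tau=\sqrt{L/d},\qquad\ell=\lceil me^{-L}\rceil .
\end{equation*}
Then $d\leq\ell\leq2me^{-L}$. Both $L$ and $d$ tend to infinity with $K$, uniformly in $k$ and $m$. All estimates below are meant for $K$ sufficiently large in terms of $\gamma$. Since $\log(m/d)\geq\frac12\log(m/k)$, it suffices to prove \eqref{shrink} with $\tau/10$ as the subtracted term.

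Let $\mu$ be the uniform probability measure on the unit sphere of $\R^d$. We use three standard facts, in which $v$ is a unit vector.
\begin{itemize}
\item[S1)] $\int e^{t\langle u,v\rangle}\,\mathrm d\mu(u)\leq e^{t^2/(2d)}$ for all $t\in\R$.
\item[S2)] $\mu\{u:\langle u,v\rangle\geq t\}\geq\frac1{6t\sqrt d}(1-t^2)^{(d-1)/2}$ for $\sqrt{2/d}\leq t\leq1$, see \cite{BGK}. For $t=\tau$ this is at least $e^{-3L/4}$.
\item[S3)] Of two measurable sets at distance at least $\rho$, one has measure at most $2e^{-d\rho^2/8}$. This follows from \cite[Theorem 14.1.1]{Mat}.
\end{itemize}

Draw $x_1,\dots,x_m$ independently from $\mu$. They are almost surely distinct. By \cite[Theorem 5.39]{Ver}, there is an absolute constant $C_0$ such that, with probability at least $\frac34$,
\begin{equation}\label{iso}
\frac1m\sum_{i=1}^mx_ix_i^\top\preceq\frac{C_0}dI_d .
\end{equation}
Call an index set $J$ \emph{regular} if, for every unit vector $u$, fewer than $\ell$ indices $j\in J$ satisfy $\langle u,x_j\rangle\geq6\tau$. Fix a $\frac12$-net of the sphere with at most $5^d$ points. If $\{1,\dots,m\}$ is not regular, then the mean of some $\ell$ data points has inner product at least $3\tau$ with a point of the net. By S1), this has probability at most
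\begin{equation*}
\binom m\ell5^de^{-9\ell L/2}\leq e^{\ell(L+3-9L/2)}<\frac14 .
\end{equation*}

\begin{lemma}\label{unlikely}
If $J$ is regular and $|J|\geq\gamma m/16$, then the set
\begin{equation*}
\mathcal A(J):=\big\{u:\text{fewer than $\ell$ indices $j\in J$ satisfy }\langle u,x_j\rangle\geq\tau/2\big\}
\end{equation*}
has measure $\mu(\mathcal A(J))\leq2e^{-d/1152}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of unit vectors $v$ for which at least $2\ell$ indices $j\in J$ satisfy $\langle v,x_j\rangle\geq\tau$. Averaging the number of such indices over $v$ and using S2), we obtain $e^{-3L/4}|J|\leq2\ell+\mu(\mathcal B)|J|$. Hence
\begin{equation*}
\mu(\mathcal B)\geq e^{-3L/4}-\tfrac{64}\gamma e^{-L}\geq e^{-L}\geq e^{-d/2000}>2e^{-d/1152}.
\end{equation*}
If $v\in\mathcal B$ and $u\in\mathcal A(J)$, then more than $\ell$ indices $j\in J$ satisfy $\langle v-u,x_j\rangle\geq\tau/2$. Regularity forces $\|v-u\|\geq\frac1{12}$, and S3) gives the claim.
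\end{proof}

\subsection{Sketches of contractions}
Let $h=1/(300\sqrt d)$. A \emph{sketch} is a list $(z_i,a_i)_{i=1}^m$, where $z_i\in h\mathbb Z^k$ has norm at most $3$ and $a_i\in[0,4]$ is a multiple of $1/d$. Comparing volumes with the ball of radius $4$ shows that there are at most
\begin{equation}\label{count}
\big[(4d+1)(5000\sqrt K)^k\big]^m
\end{equation}
sketches. A sketch defines the numbers $E_{ij}=a_i+a_j-2\langle z_i,z_j\rangle$. We call a pair $i\neq j$ \emph{far} if $E_{ij}\geq2-\frac25\tau$. This notion depends on the sketch only.

Let $f$ be a contraction and write $f_i=f(x_i)$. After a translation, $\|f_i\|\leq2$ for all $i$. Let $a_i$ be $\|f_i\|^2$ rounded to a multiple of $1/d$. Obtain $z_i$ by rounding each coordinate of $f_i$ to an adjacent multiple of $h$, independently and without bias. For $i\neq j$,
\begin{equation*}
\langle z_i,z_j\rangle-\langle f_i,f_j\rangle=\langle z_i-f_i,z_j\rangle+\langle f_i,z_j-f_j\rangle .
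\end{equation*}
By Hoeffding's inequality, each term on the right exceeds $\tau/80$ in absolute value with probability at most $2\exp(-2(\tau/80)^2/(9h^2))\leq2e^{-3L}$. Moreover, $2/d\leq\tau/20$. Thus $f$ has a sketch for which
\begin{equation}\label{faithful}
\big|E_{ij}-\|f_i-f_j\|^2\big|\leq\tau/10
\end{equation}
fails for at most $4e^{-3L}m^2$ ordered pairs $i\neq j$. We call these pairs \emph{faulty}.

\subsection{The counting argument}
Consider a triple that consists of a sketch and two disjoint index sets $I,J$. For $i\in I$ let $J_i$ be the set of $j\in J$ such that $(i,j)$ is far. Call the triple \emph{large} if $|I|\geq\gamma m/32$ and $|J_i|\geq\gamma m/16$ for all $i\in I$. Say that it \emph{fits} the data if $J$ is regular and $x_i\in\mathcal A(J_i)$ for all $i\in I$.

Fix a large triple and condition on $\{x_j\}_{j\in J}$. Subsets of regular sets are regular, and the points $x_i$, $i\in I$, remain independent. By Lemma \ref{unlikely}, the triple fits with probability at most $(2e^{-d/1152})^{\gamma m/32}$. By \eqref{count}, the probability that some large triple fits is at most
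\begin{equation*}
\Big[4(4d+1)(5000\sqrt K)^{d/K}\,\big(2e^{-d/1152}\big)^{\gamma/32}\Big]^m<\frac14 .
\end{equation*}
We may therefore fix distinct points such that \eqref{iso} holds, $\{1,\dots,m\}$ is regular, and no large triple fits.

Suppose that a contraction $f$ satisfies $\|f_i-f_j\|^2>\|x_i-x_j\|^2-\tau/10$ for more than $\gamma m^2$ ordered pairs $i\neq j$, and take its sketch. By \eqref{iso} we have $\sum_{i,j}\langle x_i,x_j\rangle^2\leq C_0m^2/d$. So at most $100C_0m^2/L$ pairs satisfy $\langle x_i,x_j\rangle>\tau/10$. After discarding these and the faulty pairs, at least $\gamma m^2/2$ pairs remain, and they are far by \eqref{faithful}.

A random bipartition shows that there is a set $J$ such that at least $\gamma m^2/8$ far pairs $(i,j)$ have $i\notin J$ and $j\in J$. Hence at least $\gamma m/16$ indices $i\notin J$ satisfy $|J_i|\geq\gamma m/16$. The number of indices $i$ with at least $\ell$ faulty pairs $(i,j)$ is at most $4e^{-3L}m^2/\ell\leq4e^{-2L}m\leq\gamma m/32$. Removing them leaves a set $I$ that completes a large triple.

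If $(i,j)$ is far and not faulty, the contraction property gives
\begin{equation*}
2-2\langle x_i,x_j\rangle\geq\|f_i-f_j\|^2\geq2-\tau/2,
\end{equation*}
so $\langle x_i,x_j\rangle\leq\tau/4$. Therefore $x_i\in\mathcal A(J_i)$ for every $i\in I$, and the triple fits. This contradiction proves Theorem \ref{small}.

\end{document}
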